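\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\KL}{\mathrm{KL}}

\title{A short proof of duality for action-state entropy-regularized
reward maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grytskyy, Ram\'irez-Ruiz and Moreno-Bote showed that maximizing average reward
plus a positive mixture of action and state entropies has a unique solution,
which is obtained by minimizing a convex function without constraints.
Their proof combines Lagrangian duality with second-order analyses of the primal
and dual objectives. Here we derive the theorem from one identity, which
expresses the duality gap as a mixture of two relative entropies.
The proof uses no duality or minimax theorem, no Lagrange equations and no second
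derivatives. It applies to every finite Markov decision process, including those
whose dual minimum lies at infinity.
\end{abstract}

\section{Introduction}

Entropy bonuses are a standard way of making a reinforcement learning agent
explore. The bonus may reward the entropy of actions \cite{neu}, of states
\cite{hazan} or of action-state pairs \cite{peters}, and joint and conditional
terms have also been combined in the discounted setting \cite{bas}.
Grytskyy, Ram\'irez-Ruiz and Moreno-Bote \cite{grm} treated the average-reward
problem with arbitrary positive weights on action and state entropy, and without
an ergodicity assumption. Their main result \cite[Theorem 2.2]{grm} states that
the optimal action-state distribution is unique and gives it explicitly in terms
of a minimizer of an unconstrained dual function.

Results of this kind are usually derived by Lagrangian duality
\cite{peters,neu,bas}. The proof in \cite{grm} establishes concavity of the
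reward from its second derivatives, solves the Lagrange equations, and
substitutes the solution back to obtain the dual function. It then invokes
duality, and deduces uniqueness by finding the directions in which a nested
log-sum-exp function is strictly convex. Minimizers at infinity are allowed, but
are not given a separate argument. For ordinary maximum entropy problems, which
include the case of equal weights, Della Pietra, Della Pietra and Lafferty
\cite{ddl} gave an elementary treatment that covers such minimizers, by finding a
limit of Gibbs distributions that satisfies the constraints.

We follow this last strategy, using two known ideas. One is that the gap in a
convex conjugacy is a divergence, as used for regularized decision processes in
\cite[Appendix A.5]{brek}; see also \cite[Proposition 1]{neu}. The particular
conjugacy behind our identity is familiar from the nested logit model
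\cite{fosgerau}. The other is that a smooth function bounded below has points of
arbitrarily small gradient \cite{ekeland,hu}, a fact applied to log-sum-exp in
\cite[Sections 2.1--2.2]{bl} to prove Gordan's theorem. Our contribution is to
combine them so that none of the steps of \cite{grm} listed above is needed. Both
ideas are proved below in the form in which they are used.

We first obtain the gap identity. We next use it to construct a feasible
distribution at which the gap closes, and then to show that this distribution is
the only optimum. That is the whole proof
(Secs.~\ref{sec:gap}--\ref{sec:opt}). We end with an example and a description
of when the dual minimizer is finite.

\section{Results}

\subsection{The regularized decision problem and its dual function}

Consider a Markov decision process (MDP) with finitely many states $s$, a finite
non-empty set of actions $a$ at each state, transition probabilities $P(s'|s,a)$
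and real rewards $r(s,a)$. Fix weights $\alpha,\beta>0$ and put
$m=\min(\alpha,\beta)$.

For a probability distribution $p(s,a)$, write $p(s)=\sum_a p(s,a)$, and write
$\pi_p(a|s)=p(s,a)/p(s)$ when $p(s)>0$. The average total reward is
\begin{equation}
R_p=\sum_{s,a}p(s,a)\bigl(r(s,a)-\ell_p(s,a)\bigr),
\qquad
\ell_p(s,a)=\alpha\log\pi_p(a|s)+\beta\log p(s).
\label{eq:R}
\end{equation}
In every sum weighted by a probability distribution, terms of zero weight are
omitted. We call $p$ \emph{feasible} if the net inflow
\[
f_p(s')=\sum_{s,a}P(s'|s,a)\,p(s,a)-p(s')
\]
vanishes at every state $s'$. The problem is to maximize $R_p$ over feasible $p$,
and its value is denoted by $R_{max}$. A policy $\pi$ is optimal if
$p(s,a)=p(s)\pi(a|s)$ for some maximizer $p$.

For a real function $V$ on the states, define as in \cite{grm} the advantage
\[
A_V(s,a)=r(s,a)+\sum_{s'}P(s'|s,a)V(s')-V(s)
\]
and the dual function $L$, a smooth function of $V$, by
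\[
Q_V(s)=\sum_a e^{A_V(s,a)/\alpha},\qquad
Z_V=\sum_s Q_V(s)^{\alpha/\beta},\qquad
L(V)=\beta\log Z_V .
\]
Each $V$ determines a strictly positive distribution
$p_V(s,a)=p_V(s)\pi_V(a|s)$, not necessarily feasible, through
\begin{equation}
\pi_V(a|s)=\frac{e^{A_V(s,a)/\alpha}}{Q_V(s)},\qquad
p_V(s)=\frac{Q_V(s)^{\alpha/\beta}}{Z_V}.
\label{eq:pV}
\end{equation}
Norms and dot products are Euclidean, and square roots of vectors are taken
entrywise.

\subsection{The duality gap is a mixture of relative entropies}
\label{sec:gap}

For distributions $p$ and $q$ with $q>0$, let
$D(p,q)=\sum_{s,a}p(s,a)\bigl(\ell_p(s,a)-\ell_q(s,a)\bigr)$.

\begin{theorem}
For every distribution $p$ and every $V$,
\begin{equation}
L(V)-R_p-V\cdot f_p\;=\;D(p,p_V)\;\ge\; m\,\bigl\|\sqrt{p}-\sqrt{p_V}\bigr\|^2 .
\label{eq:gap}
\end{equation}
\end{theorem}

\noindent
Taking logarithms in Eq.~\eqref{eq:pV} gives
$\alpha\log\pi_V(a|s)=A_V(s,a)-\alpha\log Q_V(s)$ and
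$\beta\log p_V(s)=\alpha\log Q_V(s)-L(V)$. When these are added, $Q_V$ cancels:
\begin{equation}
L(V)=A_V(s,a)-\ell_{p_V}(s,a)\qquad\text{for all }(s,a).
\label{eq:key}
\end{equation}
Average this equation over $p$. Since $\sum pA_V=\sum pr+V\cdot f_p$, subtracting
$R_p+V\cdot f_p$ gives the equality in Eq.~\eqref{eq:gap}.

The inequality follows from a standard bound on the relative entropy
$\KL(x\|y)=\sum_i x_i\log(x_i/y_i)$ of probability vectors $x$ and $y>0$.
From $\log t\ge 2(1-t^{-1/2})$ we have
\[
\KL(x\|y)\ge 2-2\sum_i\sqrt{x_iy_i}=\|\sqrt x-\sqrt y\|^2\ge0 .
\]
Now $D(p,q)$ is $\alpha$ times
$\sum_s p(s)\KL\bigl(\pi_p(\cdot|s)\,\|\,\pi_q(\cdot|s)\bigr)$ plus $\beta$ times
the relative entropy of the state marginals. These two quantities are
non-negative and add up to $\KL(p\|q)$. Hence
$D(p,q)\ge m\,\KL(p\|q)\ge m\|\sqrt p-\sqrt q\|^2$. \qed

\subsection{Approximate critical points}
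\label{sec:crit}

Fix $V$. By Eq.~\eqref{eq:gap}, the function
$U\mapsto L(U)-U\cdot f_{p_V}=R_{p_V}+D(p_V,p_U)$ is smallest at $U=V$. Therefore
\begin{equation}
\nabla L(V)=f_{p_V},
\label{eq:grad}
\end{equation}
and $L$ lies above each of its tangent planes, so it is convex.

Moreover, $L$ is bounded below. Choose a state $s$ at which $V$ is smallest, and
any action $a$ there. Since $\ell_{p_V}\le0$, Eq.~\eqref{eq:key} gives
$L(V)\ge A_V(s,a)\ge r(s,a)\ge\min r$.

Consequently, for each $n\ge1$ the continuous function $L(V)+\|V\|/n$ tends to
infinity with $\|V\|$, and so has a minimizer $V_n$. By the triangle inequality,
$L(V_n+h)\ge L(V_n)-\|h\|/n$ for all $h$, and thus $\|\nabla L(V_n)\|\le1/n$.
Pass to a subsequence along which $p_{V_n}$ converges to a distribution $p^*$.
Then Eq.~\eqref{eq:grad} gives $f_{p^*}=0$, that is, $p^*$ is feasible.

\subsection{Optimal solution}
\label{sec:opt}

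By Eq.~\eqref{eq:gap}, $R_p\le L(V)$ for all feasible $p$ and all $V$. For the
distribution just constructed, the same equation gives
\[
L(V_n)-R_{p^*}=D(p^*,p_{V_n})\longrightarrow0 ,
\]
because only pairs with $p^*(s,a)>0$ enter $D(p^*,p_{V_n})$, and
$\ell_{p_{V_n}}(s,a)\to\ell_{p^*}(s,a)$ at those pairs. Hence
\begin{equation}
R_{p^*}=R_{max}=\inf_V L(V).
\label{eq:value}
\end{equation}

We can now state the main theorem of \cite{grm}. That paper lets the minimizer
$V^*$ have infinite entries. We give this a precise meaning through
\emph{minimizing sequences}, that is, sequences $U_n$ with $L(U_n)\to\inf L$.

\begin{theorem}
\label{th:main}
For every finite MDP and all $\alpha,\beta>0$, the reward $R_p$ has exactly one
feasible maximizer $p^*$, and the dual function $L=\beta\log Z_V$ is convex.
If $V^*$ minimizes $L$, then
\begin{align}
p^*(s,a)&=\frac{1}{Z_{V^*}}
\Bigl(\sum_b e^{A_{V^*}(s,b)/\alpha}\Bigr)^{\alpha/\beta-1}
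e^{A_{V^*}(s,a)/\alpha},
\label{eq:pstar}\\
R_{max}&=\beta\log Z_{V^*},
\label{eq:Rmax}\\
\pi^*(a|s)&=\frac{e^{A_{V^*}(s,a)/\alpha}}{\sum_b e^{A_{V^*}(s,b)/\alpha}}
\qquad\text{if }p^*(s)>0 .
\label{eq:pistar}
\end{align}
Here $\pi^*$ is the optimal policy, which is unique at states with $p^*(s)>0$ and
arbitrary at the others. Whether or not a finite minimizer exists,
Eqs.~\eqref{eq:pstar}--\eqref{eq:pistar} hold with their right-hand sides
replaced by their limits along any minimizing sequence.
\end{theorem}

\noindent
Existence, convexity and Eq.~\eqref{eq:Rmax} have been proved. For the rest, let
$p$ be any feasible maximizer and $U_n$ any minimizing sequence. By
Eqs.~\eqref{eq:gap} and \eqref{eq:value},
\begin{equation}
m\,\bigl\|\sqrt{p}-\sqrt{p_{U_n}}\bigr\|^2\le L(U_n)-\inf L\longrightarrow0 .
\label{eq:rate}
\end{equation}
Thus $p_{U_n}\to p$. A sequence has only one limit, so the maximizer is unique,
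and $p_{U_n}\to p^*$ is Eq.~\eqref{eq:pstar}. A policy $\pi$ is therefore optimal
exactly when $p^*(s,a)=p^*(s)\pi(a|s)$. This imposes nothing where $p^*(s)=0$,
and elsewhere it says that $\pi(a|s)=p^*(s,a)/p^*(s)=\lim_n\pi_{U_n}(a|s)$, which
is Eq.~\eqref{eq:pistar}. A finite minimizer is the case of the constant sequence
$U_n=V^*$. \qed

\subsection{A toy example with no finite minimizer}

The limits in Theorem~\ref{th:main} cannot be avoided. Take two states and $r=0$.
At state $1$ the agent can stay or move to state $2$, and at state $2$ it can
only stay. With $u=V(2)-V(1)$,
\[
L(V)=\beta\log\Bigl(\bigl(1+e^{u/\alpha}\bigr)^{\alpha/\beta}+1\Bigr).
\]
This is strictly increasing in $u$, so its infimum $\beta\log2$ is not attained.
As $u\to-\infty$, the distribution $p_V$ tends to the one that puts mass $1/2$ on
each of the two staying actions. This is indeed the optimum: feasibility forbids
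the move from $1$ to $2$, and only the state entropy remains to be maximized.

\subsection{Finite and infinite values}

Two further facts, not needed for Theorem~\ref{th:main}, describe its limits.
Let $U_n$ be any minimizing sequence.

\medskip
$\bullet$ \emph{The optimal advantage is unique.}
By Eq.~\eqref{eq:key}, $A_{U_n}=L(U_n)+\ell_{p_{U_n}}$. Since
$\ell_q(s,a)\le m\log q(s,a)$ for $q>0$, it follows that
\[
A_{U_n}(s,a)\longrightarrow A^*(s,a)=
\begin{cases}
R_{max}+\ell_{p^*}(s,a)&\text{if }p^*(s,a)>0,\\
-\infty&\text{if }p^*(s,a)=0 .
\end{cases}
\]
By continuity, Eq.~\eqref{eq:Rmax} holds literally with $A^*$ in place of
$A_{V^*}$ and $e^{-\infty}=0$, and so do Eqs.~\eqref{eq:pstar} and
\eqref{eq:pistar} at every state with $p^*(s)>0$. The states with $p^*(s)=0$ are
those at which $A^*(s,a)=-\infty$ for all $a$.

\medskip
$\bullet$ \emph{A finite minimizer exists if and only if some feasible
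distribution is strictly positive.}
If $V^*$ is a finite minimizer, then $p^*=p_{V^*}>0$. Conversely, let $p>0$ be
feasible. Then $\sum pA_{U_n}=\sum pr$ for all $n$, so no entry of $A^*$ is
$-\infty$. The vectors $A_V$ form an affine subspace, which is closed, so
$A^*=A_{V^*}$ for some finite $V^*$. As $L(V)$ is a continuous function of $A_V$,
this $V^*$ is a minimizer. The condition holds, for example, when every state can
be reached from every other, because the uniform policy then induces an
irreducible chain, whose stationary distribution is positive.

\section{Discussion}

We have obtained the main theorem of \cite{grm} by using Eq.~\eqref{eq:gap}
three times. At $p=p_V$ it gives the convexity of the dual function and its
gradient, which \cite{grm} finds by direct differentiation. At a feasible limit
of the $p_V$ it gives existence and equality of the two optimal values. At an
arbitrary maximizer it gives uniqueness and the explicit solution. The only
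analytic tools are compactness, first derivatives at a minimum, and
$\log t\le t-1$. Concavity of $R_p$ is never invoked, and even the existence of a
feasible distribution is a conclusion of the argument.

One could instead reach Eq.~\eqref{eq:value} by proving concavity and citing a
minimax theorem, as is done for maximum entropy estimation in \cite{sutter}.
That leaves the main step to the cited theorem, and a further argument is still
needed to identify $p^*$ when the dual minimum is not attained. The elementary
proof in \cite{ddl} covers $\alpha=\beta$, where the $p_V$ form an exponential
family. It starts from a given feasible distribution, minimizes a divergence over
the closure of the family, uses the invariance of that closure under exponential
tilting, and then establishes a Pythagorean identity. The penalty in
Sec.~\ref{sec:crit} makes these steps unnecessary, and it works in the same way
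for all positive weights.

Finally, Eq.~\eqref{eq:rate} is quantitative. Any $V$ that minimizes $L$ to
within $\varepsilon$ satisfies
$\|\sqrt{p^*}-\sqrt{p_V}\|^2\le\varepsilon/\min(\alpha,\beta)$. Any numerical
scheme that drives the dual function to its infimum therefore recovers the
optimal distribution, even if the values themselves diverge.

\end{document}
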